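\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,framed}
\theoremstyle{remark}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}
\numberwithin{equation}{section}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\ii}{{\rm i}}
\newcommand{\Tc}{{\cal T}}
\newcommand{\Gc}{{\cal G}}

\begin{document}

\begin{center}
{\Large\bf Order barriers for flatness-based motion planning\\[1ex]
with discretized 1D parabolic equations}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent
The flatness approach expresses the boundary input of a linear 1D parabolic equation as a series in the derivatives of a flat output. An $n^{\rm th}$-order discretization replaces the series with a finite sum. We ask how accurate this sum can be when the discretization is chosen as well as possible. For equations with piecewise $C^1$ coefficients, we prove that the largest number of leading terms that a model with real spectrum can reproduce exactly is asymptotic to $\sqrt{2n}$. For the standard transfer between steady states, whose flat output has Gevrey order $\alpha\in(1,2)$, the least uniform error in the input over these models is $n^{-(2-\alpha+o(1))\sqrt{n/2}}$. Both laws are independent of the coefficients and the boundary conditions, and both are attained by tridiagonal models. If the spectrum is only required to lie in a sector of half-angle $\gamma\in(0,\pi/2]$, the least input error for the same transfer is $\exp(-n^{\pi/(2\pi-\gamma)+o(1)})$. In particular, for this transfer no sequence of stable models gives inputs that converge exponentially in $n$.
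\end{abstract}

\section{Introduction}\label{sec1}

Moving a diffusion process from one operating point to another by acting on its boundary is a basic task in process control. For linear 1D parabolic partial differential equations (PDEs), flatness solves it explicitly. One selects a Gevrey function $y$, the flat output, and applies the input $f=\sum_k a_ky^{(k)}$, where the numbers $a_k$ depend only on the PDE. This was done for the heat equation in \cite{LMR} and for equations with irregular coefficients in \cite{MRR}. In this work we determine how well $f$ can be approximated by the flat input of a finite-dimensional model.

The idea of discretizing the PDE in space and then applying flatness to the resulting ODE appears in \cite{OS} and \cite{UMK}. It gives an input $f_n=\sum_{k\le n}a_{n,k}y^{(k)}$. Chatterjee and Natarajan \cite{CN} justified it for a three-point scheme and discontinuous coefficients by proving that $a_{n,k}\to a_k$ and $f_n\to f$. Their proof is by compactness and gives no rate. In their numerical example the model has 500 states, although only about 20 terms of the sum are needed. This suggests looking for a small model whose leading coefficients are exact.

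There is a precedent for such models. Druskin and Knizhnerman \cite{DK} showed that three-point schemes on suitable grids realize Pad\'e approximants of the Neumann-to-Dirichlet map at one endpoint, and hence converge exponentially there; see also \cite{DM}. But the flat output and the input lie at opposite ends of the interval, and the transfer function between them has no zeros. Only its poles are available for matching. Recently Clark \cite{Cl} matched moments for transfer functions of this kind (Laplace transforms of Bessel exit times) using Gauss quadrature. His approximations are built from gamma laws. They involve non-integer powers and so are not transfer functions of ODEs.

We prove that a model of order $n$ with real spectrum can have $(1+o(1))\sqrt{2n}$ exact leading coefficients and no more. We then find the best rate of convergence of the inputs for the steady-state transfer used in \cite{CN}, including the constant in the exponent. For models with spectrum in a sector or a half-plane we find the exponent up to a logarithmic factor. We are not aware of earlier lower bounds of this type, or of real-spectrum models attaining these rates. The constant $\sqrt2$ does not follow from positivity of moments, which would allow $2\sqrt n$ coefficients, see Section \ref{sec7}. It comes from the fact that poles have integer multiplicities.

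Matching coefficients amounts to finding a quadrature formula with unit weights for the reciprocals of the eigenvalues. For equal-weight quadrature on an interval, the order of magnitude of the least number of nodes was found by Bernstein for the constant weight and by Gilboa and Peled \cite{GP}, using a method of Kane, for doubling weights. Our measure is discrete and has infinite mass, so these results do not apply. From that subject we borrow the idea of rounding a positive quadrature formula and then moving its nodes. We also use a constrained equilibrium density in the sense of Rakhmanov \cite{Ra}, and Hermite's formula for rational interpolation \cite{Wa}.

Section \ref{sec2} states the problem and describes its solution. Section \ref{sec3} collects three lemmas. We prove the lower bound for real spectra in Section \ref{sec4}, and we construct models attaining it in Section \ref{sec5}. Section \ref{sec6} treats non-real spectra and Section \ref{sec7} contains an example.

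{\em Notations and definitions}: The class $G_\alpha[0,T]$ consists of the smooth functions $y$ with $\|y^{(k)}\|_{C[0,T]}\le D^{k+1}(k!)^\alpha$ for some $D$ and all $k\ge0$. Complex powers are principal values, and $t_+=\max\{t,0\}$. We write $m\gg1$ for all sufficiently large $m$. The positive constants $c$ and $C$ may change from line to line and do not depend on $m$, $n$ or $k$.

\section{Problem and solution}\label{sec2}

As in \cite{CN}, we study the PDE
\begin{align}
&u_t=\theta(x)u_{xx}+\sigma(x)u_x+\lambda(x)u,\qquad 0<x<1,\label{pde}\\
&\alpha_0u_x(0,t)+\beta_0u(0,t)=0,\qquad \alpha_1u_x(1,t)+\beta_1u(1,t)=f(t).\label{bc}
\end{align}
The real functions $\theta,\sigma,\lambda$ are piecewise $C^1$ on $[0,1]$, with finitely many jumps allowed, and $\inf\theta>0$. The real pairs $(\alpha_0,\beta_0)$ and $(\alpha_1,\beta_1)$ are nonzero. Let $\phi(\cdot,s)\in H^2(0,1)$ solve
$$\theta\phi_{xx}+\sigma\phi_x+\lambda\phi=s\phi,\qquad \big(\phi(0,s),\phi_x(0,s)\big)=\frac{(\alpha_0,-\beta_0)}{\alpha_0^2+\beta_0^2}.$$
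For $y\in G_\alpha[0,T]$ with $1<\alpha<2$, define
\begin{equation}\label{Delta}
\Delta(s)=\alpha_1\phi_x(1,s)+\beta_1\phi(1,s)=\sum_{k=0}^\infty a_ks^k,\qquad f=\sum_{k=0}^\infty a_ky^{(k)}.
\end{equation}
Then $f$ is the input associated with the flat output $y=\alpha_0u(0,\cdot)-\beta_0u_x(0,\cdot)$. The $a_k$ are the limits obtained in \cite[Proposition 5.3]{CN}, as one sees by taking the Laplace transform of the solutions constructed in the proof of that result.

A {\em model of order $n$} is a real controllable system
$$\dot v=Av+Bf,\qquad y=Hv,\qquad v(t)\in{\mathbb R}^n,$$
where the row $H\ne0$ satisfies $HA^kB=0$ for $0\le k\le n-2$. This condition determines $H$ up to a factor and makes $y$ a flat output. By the Cayley--Hamilton theorem, the input associated with $y$ is
\begin{equation}\label{fP}
f_P=\sum_{k=0}^np_ky^{(k)},\qquad\text{where}\quad P(s)=\sum_{k=0}^np_ks^k=\frac{\det(sI-A)}{HA^{n-1}B}.
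\end{equation}
Every real polynomial of degree $n$ arises in this way, and its zeros form the spectrum of the model. We speak of a {\em three-point model} if $A$ is tridiagonal with positive entries next to the diagonal, $B$ is a multiple of the last unit vector and $H$ is a multiple of the first. Such a model has real spectrum, and the scheme of \cite{CN} is one for $n\gg1$. Since any $n$ distinct real numbers are the eigenvalues of a Jacobi matrix, every real $P$ with real simple zeros comes from a three-point model.

The standard flat output for the transfer from the steady state $y_0\phi(\cdot,0)$ to the steady state $y_T\phi(\cdot,0)$, with $y_0\neq y_T$, is
\begin{equation}\label{ystar}
y_*(t)=y_0+(y_T-y_0)\frac{\int_0^t\psi_0}{\int_0^T\psi_0},\qquad
\psi_0(t)=\exp\Big(-\Big[\frac tT\Big(1-\frac tT\Big)\Big]^{-\frac1{\alpha-1}}\Big).
\end{equation}
It belongs to $G_\alpha[0,T]$, see \cite[Sections 5 and 7]{CN}.

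\begin{framed}
\begin{problem}\label{prob}
Consider all models of order at most $n$ with real spectrum. Let $M_n$ be the largest $m$ such that one of them satisfies $p_k=a_k$ for $0\le k\le m$. Let $E_n$ be the infimum over them of $\|f_P-f\|_{C[0,T]}$ for $y=y_*$. Determine the behavior of $M_n$ and $E_n$ as $n\to\infty$.
\end{problem}
\end{framed}

\subsection{Solution to the problem}\label{sec2.1}

We show in Theorem \ref{main} that
$$M_n\sim\sqrt{2n},\qquad \log E_n\sim-(2-\alpha)\sqrt{n/2}\,\log n.$$
A model with $m$ exact coefficients and about $m^2/2$ states is built in two steps. First we keep the eigenvalues of the PDE up to an index of order $m^2/\log^2m$, together with a reserved set of $m$ eigenvalues, and replace all the others with finitely many points. This makes about $2\log^2m$ coefficients exact. Then we move the reserved eigenvalues, by amounts smaller than any power of $1/m$, so that $m$ coefficients become exact. The reserved set is distributed according to a density $\varrho$, and the potential of the same density gives the lower bound.

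\begin{remark}
Our lower bounds concern the error in the input, for inputs of the form \eqref{fP} under a restriction on the spectrum. They are not lower bounds on the error in the final state alone. Some restriction on the spectrum is necessary, since otherwise $P$ could be a Taylor polynomial of $\Delta$.
\end{remark}

\section{Preliminary lemmas}\label{sec3}

The first lemma contains all that we need to know about the PDE.

\begin{framed}
\begin{lemma}\label{spec}
The function $\Delta$ is entire of order at most $1/2$, with real simple zeros $-\mu_1>-\mu_2>\cdots$. Let $L=\int_0^1\theta^{-1/2}\dd x$, and let $\omega_j=\sqrt{\mu_j}$ when $\mu_j>0$. Then
\begin{equation}\label{weyl}
\omega_j=\pi j/L+O(1),\qquad \omega_{j+1}-\omega_j\ge c.
\end{equation}
\end{lemma}
\end{framed}

\begin{proof}
The zeros of $\Delta$ are the eigenvalues of a regular Sturm--Liouville problem with separated boundary conditions, which is self-adjoint for the weight $\theta^{-1}\exp\int_0^x\sigma/\theta$. The first assertion is therefore classical, as is the fact that $\phi_j=\phi(\cdot,-\mu_j)$ has $j-1$ zeros in $(0,1)$, see \cite{Ze}.

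Let $\omega\ge1$ and let $w\neq0$ be a real solution of $\theta w''+\sigma w'+\lambda w=-\omega^2w$. Write $\omega w=r\sin\chi$ and $\sqrt\theta\,w'=r\cos\chi$. Where the coefficients are $C^1$ we have $\chi'=\omega\theta^{-1/2}+O(1)$ and $r'=O(r)$. At each of the remaining points $\chi$ stays in its quadrant and $r$ changes by a bounded factor. Hence $w$ has $L\omega/\pi+O(1)$ zeros, which proves the first estimate in \eqref{weyl}.

The bound on $r$ also shows that the kernel in the variation of constants formula is $O(1/\omega)$. The function $\phi_{j+1}-\phi_j$ has zero Cauchy data at $0$, and it solves the equation for $\omega=\omega_j$ with forcing term $-(\mu_{j+1}-\mu_j)\phi_{j+1}$. Using orthogonality we get, in the weighted $L^2$ norm,
$$\|\phi_{j+1}\|\le\|\phi_{j+1}-\phi_j\|\le C\omega_j^{-1}(\mu_{j+1}-\mu_j)\|\phi_{j+1}\|.$$
This gives the second estimate.
\end{proof}

Rescaling time changes $T$ but not $M_n$ or $E_n$, so from now on we take $L=1$. Put $\xi_j=1/\mu_j$ when $\mu_j\ne0$. By Hadamard's theorem
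\begin{equation}\label{had}
\Delta(s)=\Delta_0(s)\prod_{\mu_j>0}(1+s\xi_j),
\end{equation}
where the polynomial $\Delta_0$ carries the nonnegative zeros. Comparing sums with integrals, we obtain from \eqref{weyl} that
\begin{gather}
|\Delta(s)|\le Ce^{C\sqrt{|s|}},\qquad \sum_j|\arg(s+\mu_j)|\le C\big(1+\sqrt{|s|}\big),\label{growth}\\
\frac1m\log|\Delta(m^2\zeta)|\to\frac1\pi\int_0^\infty\log\Big|1+\frac\zeta{t^2}\Big|\dd t=\Re\sqrt\zeta.\label{asym}
\end{gather}
The limit is for $m\to\infty$ and is locally uniform in $\zeta\notin(-\infty,0]$. If $P$ has a factor $1+sz$ with $z\ne0$, we call $z$ a {\em node} of $P$.

Next define, for $t>0$ and $\zeta\ne0$,
\begin{gather*}
\varrho(t)=\frac1\pi\Big(1-\sqrt{(1-4/t^2)_+}\Big),\qquad G(\zeta)=\log\Big|\frac{\sqrt{\zeta+4}+2}{\sqrt{\zeta+4}-2}\Big|,\\
U(\zeta)=\Re\sqrt\zeta-\Re\sqrt{\zeta+4}+G(\zeta).
\end{gather*}
Here $G$ is the Green function of ${\mathbb C}\setminus(-\infty,-4]$ with pole at $0$. The function $U$ is continuous and vanishes on $(-\infty,-4]$.

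\begin{framed}
\begin{lemma}\label{pot}
We have $\int_0^\infty\varrho=1$, and for $\zeta\notin(-\infty,0]$,
\begin{equation}\label{Uint}
U(\zeta)=\int_0^\infty\log|1+t^2/\zeta|\,\varrho(t)\dd t>0.
\end{equation}
Moreover, uniformly in $\arg\zeta$,
\begin{equation}\label{Uinf}
U(\zeta)=\big(2+O(1/|\zeta|)\big)\Re\zeta^{-1/2}\qquad\text{as }\zeta\to\infty.
\end{equation}
\end{lemma}
\end{framed}

\begin{proof}
Off $(-\infty,0]$ we have $U=\Re{\cal U}$, where ${\cal U}$ is holomorphic, ${\cal U}(+\infty)=0$ and ${\cal U}'(\zeta)=(\sqrt\zeta-\sqrt{\zeta+4})/(2\zeta)$. The function ${\cal U}'+1/\zeta$ is $O(|\zeta|^{-1/2})$ at $0$ and asymptotic to $1/\zeta$ at infinity. Cauchy's formula on a keyhole contour shows that it equals $\int_0^\infty\varrho(t)(\zeta+t^2)^{-1}\dd t$. Letting $\zeta\to+\infty$ gives $\int\varrho=1$, and integrating from $+\infty$ gives the identity in \eqref{Uint}.

On $(-4,0)$ we have $U=\log\frac{2+v}{2-v}-v>0$, where $v=\sqrt{\zeta+4}$. Also $U\to+\infty$ at $0$ and $U\to0$ at infinity. So positivity follows from the minimum principle. Finally, with $w=\zeta^{-1/2}$ we have ${\rm d}\,{\cal U}/{\rm d}w=4/(1+\sqrt{1+4w^2})=2+O(w^2)$, and $U=0$ for small imaginary $w$. Integration along a horizontal segment gives \eqref{Uinf}.
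\end{proof}

The last lemma converts exact coefficients into accurate inputs.

\begin{framed}
\begin{lemma}\label{input}
Let $P$ be a polynomial, depending on $m$, such that
\begin{equation}\label{good}
P(s)-\Delta(s)=O(s^{m+1})\ \text{ at }0,\qquad |P(s)|\le Ce^{C(\log m)^2\sqrt{|s|}}\ \text{ on }{\mathbb C}.
\end{equation}
Then $\|f_P-f\|_{C^l[0,T]}\le m^{-(2-\alpha-o(1))m}$ for each $l\ge0$ and each $y\in G_\alpha[0,T]$ with $1<\alpha<2$.
\end{lemma}
\end{framed}

\begin{proof}
Cauchy's estimate on $|s|=k^2/\log^4m$ gives $|p_k-a_k|\le(Ck^{-2}\log^4m)^k$. Also $\|y^{(k)}\|_{C^l}\le(Ck^\alpha)^k$. So the error is at most $\sum_{k>m}(Cm^{\alpha-2}\log^4m)^k$.
\end{proof}

\section{Lower bound for models with real spectrum}\label{sec4}

Let $Q=P-\Delta$ and $g=P'/P-\Delta'/\Delta$. We first reduce both parts of Problem \ref{prob} to the estimate
\begin{equation}\label{close}
|Q(s)|\le C^m\,m^{-(2-\alpha)m}\qquad\forall\,s\in J_m=[m^\alpha,3m^\alpha].
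\end{equation}

\begin{framed}
\begin{lemma}\label{reduce}
Let $P$ be a real polynomial and $m\gg1$.

(a) If $\|f_P-f\|_{C[0,T]}\le m^{-(2-\alpha)m}$ for $y=y_*$, then \eqref{close} holds.

(b) If $P$ has only real zeros and $Q=O(s^{m+1})$, then \eqref{close} holds with $\alpha=3/2$.

\noindent In both cases $C$ is independent of $P$.
\end{lemma}
\end{framed}

\begin{proof}
(a) Let $d=f_P-f$. The series for $d'$ converges uniformly, and all derivatives of $y_*$ vanish at $0$ and $T$. Integrating by parts term by term gives
$$Q(s)\int_0^Ty_*'(t)e^{-st}\dd t=\int_0^Td'(t)e^{-st}\dd t.$$
For $s>0$ the right side has modulus at most $3\|d\|_{C[0,T]}$. For $s\in J_m$ and $m^{1-\alpha}\le t\le2m^{1-\alpha}$ we have $\psi_0(t)e^{-st}\ge e^{-Cm}$. Since $\psi_0\ge0$, the integral on the left has modulus at least $e^{-Cm}$. This proves (a).

(b) Let $z_i$ be the nodes of $P$. After cancelling a possible simple zero at $0$, we have $P/\Delta=\prod(1+sz_i)/\prod(1+s\xi_j)=1+O(s^m)$. So the functional $\Lambda(p)=\sum p(z_i)-\sum p(\xi_j)$ annihilates $z,z^2,\ldots,z^{m-1}$. Let $l=\lfloor(m-3)/2\rfloor$ and $q(z)=\prod_{j\le l}(1-\mu_jz)$. Then
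\begin{equation}\label{qsum}
\sum_iz_i^2q(z_i)^2=\sum_{j>l}\xi_j^2q(\xi_j)^2\le C.
\end{equation}
Put $S=4(1+|\mu_1|)$. Suppose that $\Re s\ge0$, that $0<|s|\le6m^{3/2}$, and that either $s$ is imaginary or $|s|\ge S/2$. Then $|1+\mu_j/s|$ is at least $1/2$ if $\mu_j\le0$ and at least $\mu_j/|s|$ otherwise. By \eqref{weyl},
\begin{equation}\label{qlow}
|q(-1/s)|^2\ge c^m(l!)^4m^{-3l}\ge c^mm^{m/2}.
\end{equation}
Comparing with \eqref{qsum}, we see that $P$ has no zero in $[S/2,6m^{3/2}]$. Neither has $\Delta$. Consider the path which goes straight from $0$ to $\ii S$, then along a quarter circle to $S$, and then straight to $3m^{3/2}$. On this path all the numbers $|1+sz_i|$ and $|1+s\xi_j|$ are at least $1/2$.

The function $z^2(1-q(z)^2/q(-1/s)^2)/(1+sz)$ is a polynomial in $z$ annihilated by $\Lambda$. Therefore
$$g(s)=\Lambda\Big(z-\frac{sz^2}{1+sz}\Big)=-\frac s{q(-1/s)^2}\,\Lambda\Big(\frac{z^2q(z)^2}{1+sz}\Big).$$
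By \eqref{qsum} and \eqref{qlow}, $|g|\le C^mm^{-m/2}$ on the path. Integrating from $0$ gives a bound of the same form for $|P/\Delta-1|$ on $J_m$. Now (b) follows from \eqref{growth}.
\end{proof}

The next lemma transports smallness from $J_m$ to larger scales.

\begin{framed}
\begin{lemma}\label{prop}
(a) Let $D$ be the upper half of the unit disc, in which case we put $\beta=1$, or the sector $\{0<|z|<1,\ |\arg z|<\pi/(2\beta)\}$ with $1/2<\beta\le1$. For each compact $K\subset D$ there is a $c>0$ with the following property. Let $0<r<1/4$ and $M\ge1$. Let $h$ be holomorphic in $D$ and near $[r,2r]$, with $|\Im h|\le M$ in $D$ and $|h|\le e^{-m}$ on $[r,2r]$. If $cmr^\beta\ge1$, then $|h|\le4M\exp(-cmr^\beta)$ on $K$.

(b) Let $m\gg1$. If \eqref{close} holds and $|Q(s)|\le C^m$ for $|s|\le m^2$, then $|Q(m^2\zeta)|\le(C|\zeta|)^m$ for $m^{\alpha-2}\le|\zeta|\le1$, with a new constant $C$.
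\end{lemma}
\end{framed}

\begin{proof}
(a) The function $\tanh(h/2M)$ is bounded by $1$ in $D$ and by $e^{-m}$ on $[r,2r]$. The harmonic measure of $[r,2r]$ in $D\setminus[r,2r]$ is at least $cr^\beta$ on $K$. For the half-disc this follows from the Poisson kernel. For the sector it follows by mapping with $z^\beta$ and comparing with the Green function of the half-disc with pole at $r^\beta$. By the two-constants theorem, $|\tanh(h/2M)|\le\exp(-cmr^\beta)\le1/e$ on $K$. Inverting $\tanh$ on the strip $|\Im z|\le1/2$ gives the claim.

(b) Let $\Phi$ map the exterior of $J_m$ conformally onto the exterior of the unit disc, with $\Phi(\infty)=\infty$. Then $|\Phi(s)|$ is comparable to $\max\{1,|s|/m^\alpha\}$. So $|Q/\Phi^m|\le C^mm^{-(2-\alpha)m}$ both on $J_m$ and on $|s|=m^2$. The maximum principle gives the claim.
\end{proof}

We now come to the main result of this section.

\begin{framed}
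\begin{proposition}\label{lower}
Fix $\alpha\in(1,2)$. Suppose that, for infinitely many $m$, a real polynomial $P=P_m$ with only real zeros satisfies \eqref{close}. Then $\deg P_m\ge(1/2-o(1))m^2$.
\end{proposition}
\end{framed}

\begin{proof}
We may assume that $n=\deg P\le m^2$. The proof has three steps.

\noindent{\bf Step 1.} Let $h$ be the logarithm of $P/\Delta$ in the upper half-plane which is real on $J_m$. For $m\gg1$, \eqref{close} gives $|h|\le e^{-m}$ on $J_m$. Fix $r_1>0$. By \eqref{growth} we have $|\Im h|\le\pi n+Cm\le4m^2$ for $|s|<r_1m^2$. Apply Lemma \ref{prop}(a) to $z\mapsto h(r_1m^2z)$ with $r=m^{\alpha-2}/r_1$. Since $\alpha>1$ and $r_1$ is arbitrary, $h(m^2\zeta)\to0$ locally uniformly in $\Im\zeta>0$.

Both $|P(s)|$ and $|\Delta(s)|$ increase with $|\Im s|$, because all their zeros are real. Together with \eqref{asym}, this gives
\begin{equation}\label{step1}
m^{-1}\log|Q(m^2\zeta)|\le\Re\sqrt\zeta+o(1)\qquad\text{locally uniformly in }{\mathbb C}.
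\end{equation}
In particular Lemma \ref{prop}(b) applies.

\noindent{\bf Step 2.} Fix $\eta\in(0,1)$. The function $V=\Re\sqrt{\zeta+4}-(1-\eta)G+\eta$ is harmonic in $\{r_0<|\zeta|<r_1\}\setminus(-\infty,-4]$. On the slit it equals $\Re\sqrt\zeta+\eta$. If $r_1$ is large, it exceeds $\Re\sqrt\zeta+\eta/2$ on the outer circle. On the inner circle it equals $(1-\eta)\log r_0+O(1)$, and for small $r_0$ this exceeds the bound $\log(Cr_0)$ from Lemma \ref{prop}(b). So for $m\gg1$ the subharmonic function on the left of \eqref{step1} is at most $V$ on the boundary, and hence inside.

Letting $\eta\to0$ and using \eqref{asym}, we get $|(P/\Delta)(m^2\zeta)-1|\le e^{-mU(\zeta)+o(m)}$ locally uniformly off $(-\infty,0]$. Since $U>0$ there, Cauchy's estimate gives
\begin{equation}\label{step2}
|g(m^2\zeta)|\le e^{-mU(\zeta)+o(m)}\qquad\text{locally uniformly off }(-\infty,0].
\end{equation}

\noindent{\bf Step 3.} Fix $a\in(0,1)$ and define
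$$\varphi(s)=\cosh^2\big(am^2/\sqrt s\big)\exp(m^3/s).$$
This function is holomorphic for $s\ne0$ and nonnegative for real $s$, and $\varphi(\infty)=1$. With $s=m^2\zeta$ and $w=\zeta^{-1/2}$ we have
$$m^{-1}\log|\varphi(s)|\le2a\Re w+2(\Re w)^2-|w|^2.$$
By \eqref{Uinf} we can fix $\delta\in(0,1/4)$ such that the right side is at most $U(\zeta)-\delta^2$ whenever $\delta\le|w|\le2\delta$.

The function $P\Delta$ has at most $m^2+Cm$ zeros of modulus less than $2m^2/\delta^2$. So there is a radius $r_m\in[m^2/(4\delta^2),m^2/\delta^2]$ for which the circle $|s|=r_m$ has distance at least $1$ from all the zeros. On this circle $|g|\le Cm^2$. Use this bound where $U\le\delta^2/2$, and use \eqref{step2} where $U\ge\delta^2/2$. It follows that $\varphi g$ is exponentially small on the whole circle, and so
\begin{equation}\label{contour}
\oint_{|s|=r_m}\varphi(s)g(s)\dd s\to0.
\end{equation}

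Deforming the circle to infinity shows that $\frac1{2\pi\ii}\oint\varphi(s)(s-s')^{-1}\dd s$ equals $1$ if $|s'|<r_m$ and equals $1-\varphi(s')$ if $|s'|>r_m$. For real $s'$ both values are at most $1$. Hence \eqref{contour} implies
$$n\ge\sum_{\mu_j>r_m}\big(1-\varphi(-\mu_j)\big)-o(1)\ge\sum_{\mu_j>r_m}\sin^2(am^2/\omega_j)-o(1).$$
The last sum is a Riemann sum in the variable $\omega_j/m^2$, with nonnegative terms. By \eqref{weyl},
$$\liminf\frac n{m^2}\ge\frac1\pi\int_0^\infty\sin^2(a/t)\dd t=\frac a2.$$
Letting $a\to1$ completes the proof.
\end{proof}

\section{Asymptotically optimal three-point models}\label{sec5}

It is enough to construct approximations of the infinite product in \eqref{had} and then multiply them by $\Delta_0$. This preserves \eqref{good} and adds a fixed number of simple nonnegative zeros. In the constructions of this section and the next we therefore assume that $\Delta(s)=\prod_{j\ge1}(1+s\xi_j)$ with all $\xi_j>0$. Renumbering the zeros does not affect \eqref{weyl}.

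We begin by replacing a tail of the spectrum with finitely many points.

\begin{framed}
\begin{lemma}\label{tail}
Fix $\epsilon\in(0,1/2]$ and $C_1>0$. Let $k\gg1$ be even and $\Omega\ge k^{12}$. Let $\Tc$ be obtained from $\{j:\omega_j\ge\Omega\}$ by deleting at most $C_1k$ indices. Then there are at most $(1+2\epsilon)k\Omega/2$ points $z_i\in(0,\Omega^{-2})$, counted with repetition, such that
\begin{equation}\label{power}
\sum_iz_i^l=\sum_{j\in\Tc}\xi_j^l\qquad\forall\,l\in\{1,\ldots,k\}.
\end{equation}
\end{lemma}
\end{framed}

\begin{proof}
Let $p$ be a real polynomial of degree at most $k$ with $p(0)=0$, and let $\|\cdot\|$ be the maximum norm on $[0,1]$. For $0<t\le1$, the number of $j\in\Tc$ with $\Omega^2\xi_j\ge t$ is $\Omega(t^{-1/2}-1)/\pi+O(k)$. Integrating against $p'$ gives
\begin{equation}\label{Lp}
\sum_{j\in\Tc}p(\Omega^2\xi_j)=\Omega{\cal L}(p)+O(k)\|p'\|,\qquad{\cal L}(p)=\frac1\pi\int_0^1\frac{p(\tau^2)}{\tau^2}\dd\tau.
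\end{equation}
Let $\pm\tau_1,\ldots,\pm\tau_l$ be the nodes of the $2l$-point Gauss--Legendre formula, with weights $w_1,\ldots,w_l$, and put $t_i=\tau_i^2$. The rule $\Gc_l(p)=\sum_iw_ip(t_i)/(\pi t_i)$ agrees with ${\cal L}(p)$ when $\deg p\le2l$.

We compute its total weight. Let $Y_i$ be the Legendre polynomials. Their three-term recurrence gives the classical identity
$$\sum_{i=1}^l\frac{2\tau w_i}{\tau^2-t_i}=\sum_{i=1}^{2l}\frac2{iY_i(\tau)Y_{i-1}(\tau)}=\sum_{i=1}^l\frac{2\tau(4i-1)}{2i(2i-1)Y_{2i}(\tau)Y_{2i-2}(\tau)}.$$
Divide by $2\tau$, let $\tau\to0$ and use $Y_{2i}(0)\sim(-1)^i/\sqrt{\pi i}$. We get $\sum_iw_i/t_i\sim\pi l$, so the total weight of $\Gc_l$ is asymptotic to $l$.

Write $\Omega{\cal L}(p)=(1-\epsilon)\Omega\Gc_{k/2}(p)+\epsilon\Omega\Gc_k(p)$ and round each of the $3k/2$ weights down to an integer. For $k\gg1$ these integers add up to at most $(1+2\epsilon)k\Omega/2$. The left side of \eqref{Lp} minus the rounded rule is a linear functional ${\cal E}$ with $|{\cal E}(p)|\le Ck\|p'\|$. From now on let $t_1,\ldots,t_k$ be the nodes of $\Gc_k$ and $n_1,\ldots,n_k$ their rounded weights. It remains to find $d_i$ with $t_i+d_i\in(0,1)$ and
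\begin{equation}\label{move}
\sum_in_i\big[p(t_i+d_i)-p(t_i)\big]={\cal E}(p)\qquad\text{for all }p.
\end{equation}
The points $z_i$ are then the nodes of the corrected rule, divided by $\Omega^2$ and repeated according to their weights.

Let $\ell_i$ be the Lagrange basis for $t_1,\ldots,t_k$. The Gauss formula gives $\int_0^1\ell_i(\tau^2)^2\dd\tau=w_i\le1$. Expanding $\ell_i(\tau^2)$ in Legendre polynomials, we get $1\le\|\ell_i\|^2\le4k^2w_i$. Hence $n_i\ge c\Omega/k^2$ and $\|\ell_i\|\le2k$, and Markov's inequality gives $\|\ell_i'\|\le4k^3$. By Bruns' bounds for the Legendre zeros \cite[Section 6.21]{Sz}, each $t_i$ lies in $[c/k^2,1-c/k^2]$.

Taking $p=q_i=\int_0^t\ell_i$, we can write \eqref{move} as
$$d_i=\frac1{n_i}\Big({\cal E}(q_i)-\sum_jn_j\big[q_i(t_j+d_j)-q_i(t_j)-d_jq_i'(t_j)\big]\Big),\qquad1\le i\le k.$$
If $\max_j|d_j|\le k^{-7}$, the right side has modulus at most $C(k^4/\Omega+k^{-8})\le k^{-7}$. Brouwer's fixed point theorem gives a solution.
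\end{proof}

Next we correct the remaining coefficients. Let $I$ be a set of $m$ indices such that $\Tc=\{j\notin I:\omega_j\ge\Omega\}$ satisfies the hypotheses of Lemma \ref{tail}. Define
\begin{gather*}
P_0(s)=\prod_{j\notin\Tc}(1+s\xi_j)\prod_i(1+sz_i),\qquad F(z)=\frac{\Delta(-1/z)}{P_0(-1/z)}-1,\\
\Pi(z)=\prod_{j\in I}(1-\mu_jz).
\end{gather*}
Using $\log(1+t^2)\le t$ for the factors $1+sz_i$, we get
\begin{equation}\label{P0}
\deg P_0\le(1+2\epsilon)k\Omega/2+C\Omega+m,\qquad|P_0(s)|\le P_0(|s|)\le e^{Ck\sqrt{|s|}}.
\end{equation}
For $b>0$, let $\Gamma_b$ be the positively oriented ellipse $\{\Omega^{-2}\cos^2(\tau+\ii b):\tau\in{\mathbb R}\}$. Its foci are $0$ and $\Omega^{-2}$.

\begin{framed}
\begin{lemma}\label{correct}
Let $b\ge1/k$. Then
\begin{equation}\label{Fb}
|F|\le\exp\big(Ck^2\Omega e^{-2kb}\big)-1\qquad\text{on }\Gamma_b.
\end{equation}
Define
\begin{equation}\label{R}
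R(z)=\frac1{2\pi\ii}\oint_{\Gamma_b}F(t)\frac{\Pi(z)-\Pi(t)}{\Pi(z)(z-t)}\dd t.
\end{equation}
Then $P(s)=P_0(s)(1+R(-1/s))$ is a real polynomial with $\deg P\le\deg P_0$ and $P-\Delta=O(s^{m+1})$.
\end{lemma}
\end{framed}

\begin{proof}
The function
$$\log(1+F(z))=\sum_{j\in\Tc}\log(1-\xi_j/z)-\sum_i\log(1-z_i/z)$$
is holomorphic off $[0,\Omega^{-2}]$, and by \eqref{power} it is $O(z^{-k-1})$ at infinity. The distance from $\Gamma_{1/k}$ to this segment is at least $(k\Omega)^{-2}$. So $|\log(1-t/z)|\le k^2\Omega^2t$ for $z\in\Gamma_{1/k}$ and $t$ in the segment. Since $\sum z_i=\sum_\Tc\xi_j\le C/\Omega$, we get $|\log(1+F)|\le Ck^2\Omega$ on $\Gamma_{1/k}$. The exterior conformal map of the segment has modulus $e^{2b}$ on $\Gamma_b$, so the Schwarz lemma gives \eqref{Fb}.

The product $\Pi R$ is a real polynomial of degree less than $m$. Hence $R(z)=\sum_{j\in I}d_j/(z-\xi_j)$ with real $d_j$, and $R(-1/s)=-\sum_{j\in I}d_js/(1+s\xi_j)$. These denominators divide $P_0$, so $P$ is a real polynomial of degree at most $\deg P_0$. For $z$ outside $\Gamma_b$, Cauchy's formula gives
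$$F(z)-R(z)=\frac1{2\pi\ii\,\Pi(z)}\oint_{\Gamma_b}\frac{F(t)\Pi(t)}{z-t}\dd t=O(z^{-m-1}).$$
This proves that $P-\Delta=O(s^{m+1})$.
\end{proof}

It remains to choose $I$ so that the correction keeps the zeros real.

\begin{framed}
\begin{proposition}\label{upper}
For $m\gg1$ there is a real polynomial $P$ of degree at most $(1/2+o(1))m^2$ which has real simple zeros and satisfies \eqref{good}.
\end{proposition}
\end{framed}

\begin{proof}
Fix $\epsilon\in(0,1/2]$, and fix $b>0$ with $\sinh b<(1+\epsilon)b$. Let $k=2\lceil\log^2m\rceil$, $\Omega=(1+\epsilon)m^2/k$ and $\eta=m^{-10}$.

\noindent{\bf Step 1.} For $1\le i\le m$ define $t_i$ by $m\int_0^{t_i}\varrho=i-1/2$, and let $I=\{\lceil mt_i/\pi\rceil:1\le i\le m\}$. These $m$ integers are distinct because $\varrho\le1/\pi$. Since $\varrho(t)\le C/t^2$, we have $\omega_j\le Cm^2$ for $j\in I$. By \eqref{weyl}, the numbers $\xi_j$ with $j\in I$ exceed $cm^{-4}$ and are at least $cm^{-6}$ apart. Also by \eqref{weyl}, the discrepancy
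$$N(\omega)=\#\{j\in I:\omega_j\le\omega\}-m\int_0^{\omega/m}\varrho$$
is $O(1)$, and it is $O(m^2/\omega)$ for $\omega\ge m^6$. In particular, at most $Cm^2/\Omega+O(1)\le Ck$ indices in $I$ have $\omega_j\ge\Omega$. So Lemmas \ref{tail} and \ref{correct} apply. Let $P$ be the resulting polynomial.

We claim that
\begin{equation}\label{Pi}
\log|\Pi(z)|=mU\big(-1/(m^2z)\big)+O(\log m)\qquad\text{if }\Im z\ge\eta,\ |z|\le C.
\end{equation}
By \eqref{Uint} and integration by parts, the error is $-\int_0^\infty N(\omega)\,\partial_\omega\log|1-\omega^2z|\dd\omega$. On $[0,m^6]$ the function $|1-\omega^2z|$ has at most two monotone pieces and lies between $m^{-C}$ and $m^C$. This range therefore contributes $O(\log m)$. For $\omega\ge m^6$ the integrand is $O(m^2/\omega^2)$. This proves \eqref{Pi}.

\noindent{\bf Step 2.} For $j\in I$ let $\Pi_j(z)=\Pi(z)/(z-\xi_j)$. By \eqref{R}, the residue of $R$ at $\xi_j$ is
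$$d_j=\frac1{2\pi\ii}\oint_{\Gamma_b}F(t)\frac{\Pi_j(t)}{\Pi_j(\xi_j)}\dd t.$$
Let $t\in\Gamma_b$; by symmetry we may take $\Im t\ge0$. Since $\Pi_j$ has real zeros,
$$|\Pi_j(t)|\le|\Pi_j(t+\ii\eta)|\le|\Pi(t+\ii\eta)|/\eta.$$
The separation of the nodes gives
$$|\Pi(\xi_j+\ii\eta)|/\eta=|\Pi_j(\xi_j+\ii\eta)|\le(1+Cm^{-8})^m|\Pi_j(\xi_j)|\le2|\Pi_j(\xi_j)|.$$
We apply \eqref{Pi} at both points. At $\xi_j+\ii\eta$ we use $U\ge0$. At $t+\ii\eta$ we use \eqref{Uinf}, which is allowed because $m^2|t+\ii\eta|\to0$. Since $\Im\sqrt{t+\ii\eta}\le\Omega^{-1}\sinh b+\sqrt\eta$, we obtain
$$\Big|\frac{\Pi_j(t)}{\Pi_j(\xi_j)}\Big|\le m^C\exp\big((2+o(1))\,m^2\Omega^{-1}\sinh b\big).$$
Combining this with \eqref{Fb} and the definition of $\Omega$,
$$|d_j|\le m^C\exp\Big(-2k\Big[b-\frac{\sinh b}{1+\epsilon}-o(1)\Big]\Big).$$
By the choice of $b$ and $k$, this is smaller than any fixed power of $1/m$.

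\noindent{\bf Step 3.} For $m\gg1$ we now have $|R|<1$ at all the points $\xi_j\pm\eta$ with $j\in I$. So the polynomial $\Pi(1+R)$, which has degree $m$ and the same leading coefficient as $\Pi$, has a zero $\xi_j'$ in each interval $(\xi_j-\eta,\xi_j+\eta)$. Thus $P$ is obtained from $P_0$ by replacing $\xi_j$ with $\xi_j'\in(0,2\xi_j)$ for $j\in I$. All its nodes are positive, and $|P(s)|\le P_0(2|s|)$.

Finally we separate repeated nodes. The $\xi_j'$ are distinct, so the Jacobian of the first $m$ power sums with respect to them is invertible. By the implicit function theorem, we can vary all the other nodes freely and keep these power sums fixed, with the $\xi_j'$ depending analytically on the free nodes. If a free node coincides with $\xi_j'$, the derivative of $\xi_j'$ with respect to it is $-1$. Hence no difference of two nodes vanishes identically, and an arbitrarily small variation makes all the nodes distinct. It preserves $P-\Delta=O(s^{m+1})$, and afterwards $|P(s)|\le P_0(3|s|)$.

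By \eqref{P0}, $P$ satisfies \eqref{good} with a constant independent of $\epsilon$, and its degree is at most $(1+2\epsilon)(1+\epsilon)m^2/2+o(m^2)$. Letting $\epsilon\to0$ slowly with $m$ completes the proof.
\end{proof}

We can now solve Problem \ref{prob}.

\begin{framed}
\begin{theorem}\label{main}
Consider \eqref{pde}--\eqref{bc} under the assumptions of Section \ref{sec2}, and let $y_*$ be given by \eqref{ystar} with $1<\alpha<2$. Then
$$\lim_{n\to\infty}\frac{M_n}{\sqrt{2n}}=1,\qquad\lim_{n\to\infty}\frac{\log E_n}{\sqrt{n/2}\,\log n}=-(2-\alpha).$$
Moreover, there is one sequence of three-point models, of order at most $n$, with $(1+o(1))\sqrt{2n}$ exact leading coefficients and with
\begin{equation}\label{rate}
\|f_P-f\|_{C^l[0,T]}\le n^{-(2-\alpha-o(1))\sqrt{n/2}}
\end{equation}
for every $T>0$, $l\ge0$, $\alpha\in(1,2)$ and $y\in G_\alpha[0,T]$.
\end{theorem}
\end{framed}

\begin{proof}
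Proposition \ref{upper} gives three-point models of order at most $n$ which satisfy \eqref{good} with $m=(1-o(1))\sqrt{2n}$. For this $m$ we have $m\log m\sim\sqrt{n/2}\,\log n$, so Lemma \ref{input} gives \eqref{rate}. This bounds $M_n$ from below and $E_n$ from above.

Now fix $\epsilon>0$ and let $m=\lceil(1+\epsilon)\sqrt{2n}\rceil$. Suppose that for infinitely many $n$ either $M_n\ge m$ or $E_n<m^{-(2-\alpha)m}$. Then Lemma \ref{reduce} and Proposition \ref{lower} give $n\ge(1/2-o(1))m^2$ along a subsequence, which is false. This proves the opposite bounds.
\end{proof}

By the solution formula \cite[Eq. (2.3)]{CN}, applying $f_P$ instead of $f$ to the PDE changes its trajectory in $C([0,T];L^2(0,1))$ by at most $C\|f_P-f\|_{C^1}$. So these models perform every transfer in \cite[Problem 2.1]{CN} with the accuracy \eqref{rate}.

\begin{remark}
For $u_t=\theta u_{xx}$ with $u_x(0,t)=0$ and $u(1,t)=f(t)$, the models can be realized as finite-difference schemes on grids that become dense. Consider a grid $0=x_1<\cdots<x_{n+1}=1$, masses $\hat h_i>0$, and the scheme
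$$\hat h_i\dot v_i=\frac{v_{i+1}-v_i}{x_{i+1}-x_i}-\frac{v_i-v_{i-1}}{x_i-x_{i-1}},\qquad v_{n+1}=f,\qquad y=v_1,$$
with the last fraction omitted for $i=1$. Let $W_n(s)=\sum_{i\le n}b_{n,i}/(1+sz_i)$, where the $z_i>0$ are distinct, $b_{n,i}>0$ and $\sum_ib_{n,i}=1$. By Stieltjes' continued fraction expansion, $W_n$ is the Neumann-to-Dirichlet function at $0$ of such a scheme, see \cite{DK}. Since constants are steady states, that scheme has $P=\prod(1+sz_i)$.

The corresponding function for the PDE is $W(s)=\sum_jb_j/(1+s\xi_j)$, with $b_j>0$ and $\sum b_j=1$. Take the nodes from Proposition \ref{upper} in decreasing order, and take $b_{n,i}$ proportional to $b_i$. By \eqref{good} and Hurwitz's theorem $z_i\to\xi_i$ for each $i$, so $W_n\to W$ on $(0,\infty)$. Kasahara's theorem \cite{Ka} states that such convergence implies convergence of the mass distribution functions at the continuity points of the limit. Hence $\sum_{x_i\le x}\hat h_i\to\int_0^x\theta^{-1}$ for $0<x<1$.
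\end{remark}

\section{Models with non-real spectrum}\label{sec6}

Non-symmetric schemes can have complex eigenvalues. If their semigroups are analytic uniformly in $n$, as in \cite[Proposition 6.1]{CN}, the spectra lie in a fixed sector. If the semigroups only have a common growth bound, the spectra lie in a fixed half-plane. To cover both cases, fix $s_0\ge\max\{0,-\mu_1\}$ and $\gamma\in(0,\pi/2]$, and let
$$\Sigma_\gamma=\{s_0-re^{\ii\tau}:r\ge0,\ |\tau|\le\gamma\}.$$
Let $E_n^\gamma$ be the infimum of $\|f_P-f\|_{C[0,T]}$, for $y=y_*$, over all models of order at most $n$ with spectrum in $\Sigma_\gamma$.

\begin{framed}
\begin{theorem}\label{sector}
Under the assumptions of Theorem \ref{main}, let $\kappa=\pi/(2\pi-\gamma)$. Then for $n\gg1$,
$$\exp\big(-Cn^\kappa\log n\big)\le E_n^\gamma\le\exp\big(-cn^\kappa(\log n)^{1-\kappa}\big).$$
In particular, for a half-plane the least error is $\exp(-n^{2/3+o(1)})$.
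\end{theorem}
\end{framed}

\begin{proof}
Let $\nu=1-\gamma/\pi\in[1/2,1)$, so that $\kappa=1/(1+\nu)$.

\noindent{\bf Step 1.} We prove the lower bound. Let $m=\lceil A_0n^\kappa\rceil$, where the constant $A_0\ge1$ will be chosen at the end. For $n\gg1$ we have $m=o(n)$ and $n\le m^2$. Suppose that some model has error at most $m^{-(2-\alpha)m}$. Then \eqref{close} holds by Lemma \ref{reduce}(a).

The complement of $\Sigma_\gamma$ is the sector $|\arg(s-s_0)|<\pi\nu$. In it $P/\Delta$ has a logarithm $h$ which is real on $(s_0,\infty)$. By \eqref{growth}, $|\Im h(s)|\le\pi n+C(1+\sqrt{|s|})$. We apply Lemma \ref{prop}(a) twice, with $\beta=1/(2\nu)$.

First apply it to $z\mapsto h(s_0+4m^2z)$ with $r=m^{\alpha-2}/4$. Since $mr^\beta\ge m^{\alpha-1}/4$, we get $|P|\le2|\Delta|\le C^m$ on the segment $\Re s=s_0+2m^2$, $|\Im s|\le m^2$. All zeros of $P$ have real part at most $s_0$. Therefore
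$$|P(s)|\le|P(s_0+2m^2+\ii\Im s)|\le C^m\qquad\text{for }|s|\le m^2.$$
By Lemma \ref{prop}(b) there is a $c_1>0$, independent of $A_0$, such that $|h|\le e^{-m}$ on $s_0+[c_1m^2,2c_1m^2]$.

Next apply the lemma to $z\mapsto h(s_0+100n^2z)$, with $M=Cn$, $K=\{1/4,1/2\}$ and $r=c_1m^2/(100n^2)$. Here $mr^\beta=c(m^{1+\nu}/n)^{1/\nu}\ge cA_0$. So if $A_0$ is large, $|h|\le n/4$ at the points $s_0+25n^2$ and $s_0+50n^2$. From the first point to the second, $\log|P|$ increases by at most $n\log2$. By \eqref{asym}, $\log|\Delta|$ increases by $(\sqrt{50}-5+o(1))n>2n$. So $h$ decreases by more than $n$, which is a contradiction. Hence $E_n^\gamma\ge m^{-(2-\alpha)m}$, and the lower bound follows.

\noindent{\bf Step 2.} For the upper bound we use Lemma \ref{correct} with a different reserved set. Let $I$ consist of the integers $j_i=\lceil2m(m/i)^\nu\rceil$ with $1\le i\le m$. They are distinct because $2\nu\ge1$. Put $z_*=(2\pi m^{1+\nu})^{-2}$. By \eqref{weyl}, $\xi_{j_i}=z_*i^{2\nu}(1+O(1/m))$. We claim that
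\begin{equation}\label{Pi2}
|\Pi(z)|\le m^C\ \text{ if }|z|\le z_*,\qquad|\Pi(z)|\ge m^{-C}\ \text{ if }|\arg z|\ge\gamma.
\end{equation}
The first bound follows from $\sum_{i\le m}i^{-2\nu}\le1+\log m$. The second is obvious when $\Re z\le0$, so let $\gamma\le|\arg z|<\pi/2$, which forces $2\nu>1$.

On this set $|1-z|\ge c\max\{1,|z|\}$. Hence the function $\chi(t)=\log|1-(z/z_*)t^{-2\nu}|$ satisfies $|\chi'(t)|\le C/t$, uniformly in $z$. It follows that
$$\log|\Pi(z)|=\sum_{i=1}^m\chi(i)+O(1)=\int_0^m\chi(t)\dd t+O(\log m).$$
The function $\chi$ is first positive and then negative. Moreover
$$\int_0^\infty\chi(t)\dd t=\frac\pi{\sin(\pi/(2\nu))}\,\Re\big[(-z/z_*)^{1/(2\nu)}\big]\ge0,$$
because $|\arg(-z)|\le\pi\nu$. So $\int_0^m\chi\ge0$, and \eqref{Pi2} is proved.

\noindent{\bf Step 3.} Take $\Omega=4z_*^{-1/2}$, $\epsilon=1/2$, $b=1$ and $k=2\lceil A_1\log m\rceil$, with a constant $A_1$. No index in $I$ has $\omega_j\ge\Omega$, so Lemmas \ref{tail} and \ref{correct} apply. The ellipse $\Gamma_1$ lies in $|t|\le z_*/6$.

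For $|\arg z|\ge\gamma$, the fraction in the integrand of \eqref{R} has modulus at most $m^C/z_*$. This follows directly from \eqref{Pi2} if $|z|\ge z_*/2$, and from \eqref{Pi2} and Cauchy's estimate for $\Pi'$ otherwise. The exponent $C$ does not depend on $A_1$. By \eqref{Fb} we can therefore fix $A_1$ so that $|R(z)|\le1/2$ whenever $|\arg z|\ge\gamma$ and $m\gg1$.

It follows that every zero of $P(s)=P_0(s)(1+R(-1/s))$ satisfies $|\arg(-s)|<\gamma$. These zeros lie in $\Sigma_\gamma$, and so do those of $\Delta_0$. By \eqref{P0}, $\deg P\le Cm^{1+\nu}\log m$, and $|P(s)|\le2e^{Ck\sqrt{|s|}}$ on the imaginary axis. Applying the maximum principle to $P(s)\exp(-\sqrt2\,Ck\sqrt{\pm s})$ in the half-planes $\pm\Re s>0$ shows that $P$ satisfies \eqref{good}. Lemma \ref{input} with $m=\lfloor c(n/\log n)^\kappa\rfloor$ now gives the upper bound.
\end{proof}

\section{Example}\label{sec7}

Consider $u_t=u_{xx}$ with $u_x(0,t)=0$ and $u(1,t)=f(t)$. Here $\Delta(s)=\cosh\sqrt s$. The centered scheme on the uniform grid of step $1/n$, with reflection at $x=0$, has $P(s)=T_n(1+s/(2n^2))$, where $T_n$ is the Chebyshev polynomial. Thus $p_2=(1-n^{-2})/24$, and this scheme does not reproduce $a_2=1/24$ for any $n$.

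Five states are necessary and sufficient for reproducing $a_0,\ldots,a_3$ with real spectrum. Indeed, the first three power sums of the nodes must be $1/2$, $1/6$ and $1/15$. Let $S_2$ and $S_3$ be the second and third power sums about the mean. For $n$ real numbers with given mean and given $S_2>0$, Lagrange multipliers and connectedness show that the possible values of $S_3$ are those with $S_3^2/S_2^3\le(n-2)^2/(n(n-1))$. For $n=4$ the required ratio is $1083/3125>1/3$. For $n=5$ it is $768/1715<9/20$.

Finally, suppose that we allow products $\prod(1+sz_i)^{w_i}$ with arbitrary exponents $w_i>0$, as in the Gauss construction of \cite{Cl}. For even $m$, Lambert's continued fraction gives
$$\frac{\Delta'(s)}{\Delta(s)}=\cfrac{1/2}{1+\cfrac s{3+\cdots+\cfrac s{2m-1}}}+O(s^m)=\sum_{i=1}^{m/2}\frac{w_iz_i}{1+sz_i}+O(s^m),$$
with $w_i,z_i>0$. Letting $s\to\infty$ in the finite fraction gives
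$$\sum_iw_i=\frac{3+7+\cdots+(2m-1)}2=\frac{m(m+1)}4.$$
So with fractional exponents a total degree of about $m^2/4$ reproduces $a_0,\ldots,a_m$. By Theorem \ref{main}, an ODE with real spectrum needs asymptotically twice as many states.

\end{document}
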